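# A Sharp Threshold for the Degeneracy of Power-Tailed Inverse-S Measures under Repeated Generalized Bayesian Updating

Claude

*Autonomous unpublished manuscript*

## Abstract

Wakker (2002) suggested that inverse-S shaped nonadditive measures, unlike belief functions, do not degenerate to zero or one under repeated updating. This paper determines how far that is true of transformed probabilities $w\circ P$ that are updated, one observation at a time, by the generalized Bayes rule. Let $w$ be inverse-S, with power tails of exponents $a$ at 0 and $b$ at 1. Let the conditional probabilities of the observations stay in a compact subinterval of $(0,1/2)$, with limiting geometric mean $q$. First, if $q^a+q^b\le 1$, then every elevation of $w$ except one degenerates. Second, this bound is exact. If $q^a+q^b>1$, then an interval of elevations leads to interior constants, and these constants fill $[1-q^a,q^b]$. For $a=b=\gamma$ the threshold is $1/\gamma$ bits per observation. Third, an inverse-S function avoids degeneracy under all sequences of observations if and only if it is symmetric. Finally, three well-known empirical estimates of $w$ degenerate to zero when updated on throws of a fair die.

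## 1 INTRODUCTION

This paper studies what remains of a nonadditive measure after many updatings. Section 2 recalls Wakker's (2002) proposal to replace belief functions by inverse-S measures, fixes an updating rule, and discusses earlier results. Those results concern measures with jumps at impossibility and certainty, and they support the proposal.

Section 3 contains the main result, for continuous weighting functions with power tails. Under boundedness conditions on the observations and on the slope of the function, degeneracy is the rule as soon as the information per observation reaches an explicit threshold. Only a single elevation of the function escapes. We also show that the threshold cannot be improved.

Section 4 identifies the part of the proposal that holds for all sequences of observations, and asks whether measures that avoid degeneracy can still respond to evidence. Section 5 applies the results to empirical estimates. Proofs are in the Appendix.

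## 2 NONADDITIVE MEASURES AND UPDATING

Decision weights measured in experiments overweight unlikely events and underweight likely ones (Tversky & Kahneman 1992, Tversky & Fox 1995, Abdellaoui 2000). Wakker (2002, Section 5) proposed measures of this shape as an alternative to belief functions. He argued that iterated updating sends them to an interior value instead of to zero or one, and that they consequently remain able to absorb later information. The argument was informal and did not specify an updating rule.

We use the *generalized Bayes rule*,

$$W(A\mid B)=\frac{W(A\cap B)}{W(A\cap B)+1-W(A\cup\neg B)}. \tag{2.1}$$

For belief functions it gives the lower envelope of the conditional probabilities (Fagin & Halpern 1991, Jaffray 1992). For its decision foundations without convexity, see Eichberger, Grant, & Kelsey (2007) and Horie (2013).

The other two standard rules do not produce the phenomena that Wakker describes. Suppose that $W=w\circ P$, with $w(p)$ and $1-w(1-p)$ asymptotically proportional to $p^a$ and $p^b$ near 0. As the probability of the total evidence tends to zero, the geometric rule turns $w$ into $p^a$, and Dempster's rule turns it into $1-(1-p)^b$. Neither limit is degenerate or constant.

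Fagin & Halpern (1991) observed that successive applications of (2.1) differ from a single application to the total evidence. Chrisman (1995) studied the resulting loss of information for lower probabilities. We consider successive applications, as made by a system that stores only its current measure.

The closest earlier results concern *neo-additive* measures, for which $w(p)=(1-\varepsilon)p+\varepsilon c$ on $(0,1)$ (Chateauneuf, Eichberger, & Grant 2007). Rule (2.1) preserves this family, keeps $c$ fixed, and increases $\varepsilon$ (Eichberger, Grant, & Kelsey 2010, 2012). Zimper (2011, 2012) used these facts to obtain increasing ambiguity and fifty-fifty judgments in the long run. Neo-additive measures with $0<c<1$ and $\varepsilon>0$ therefore do tend to an interior value.

These results rest on a closed form for the updated measure. I know of no earlier analysis of the iteration for continuous inverse-S functions. We will see that such functions can behave very differently, even when they are close to a neo-additive function away from the endpoints.

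## 3 A THRESHOLD FOR DEGENERACY

Consider a patient whose disease is unknown and whose test results $B_0,B_1,\dots$ arrive one by one. Let $P_k$ be the probability measure $P$ conditioned on the first $k$ results. Write $q_k=P_k(B_k)\in(0,1)$ and $Q_k=q_0\cdots q_{k-1}$.

A *weighting function* is a continuous, strictly increasing map $w$ of $[0,1]$ onto itself. If the initial measure is $w\circ P$, then the measure after $k$ updatings is $w_k\circ P_k$, where $w_0=w$ and

$$w_{k+1}(p)=\frac{w_k(q_kp)}{w_k(q_kp)+1-w_k(1-q_k+q_kp)}. \tag{3.1}$$

Each $w_k$ is again a weighting function. We say that $w$ *tends to* $c$ if $w_k(p)\to c$ for every $p\in(0,1)$. It *degenerates* if it tends to 0 or to 1, and it *survives* otherwise. If $w$ tends to 0 and the tests are independent of the disease, then every uncertain set of diseases receives a weight tending to 0, although its probability never changes.

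The *dual* of $w$ is $\bar w(p)=1-w(1-p)$, and $w$ is *symmetric* if $w=\bar w$. Write $\operatorname{od}(p)=p/(1-p)$. For $\delta>0$, the *elevation* $w^{(\delta)}$ is defined by

$$\operatorname{od}(w^{(\delta)}(p))=\delta\operatorname{od}(w(p)).$$

The term follows Gonzalez & Wu (1999). The *sensitivity* $L(w)$ is the least $L\le\infty$ such that

$$\frac{\operatorname{od}(w(p'))}{\operatorname{od}(w(p))}\le\left(\frac{\operatorname{od}(p')}{\operatorname{od}(p)}\right)^{L}\qquad(0<p<p'<1).$$

Thus $L(w)\le1$ means that $w$ never exaggerates a change of odds.

We call $w$ *inverse-S* if it is concave on $[0,p^*]$ and convex on $[p^*,1]$ for some $p^*\in(0,1)$. Such a function has finite sensitivity, because $w'\le w/p$ on the first interval and $w'\le(1-w)/(1-p)$ on the second.

ASSUMPTION 3.1.

(a) For some $\kappa>0$, all $q_k$ lie in $[\kappa,1-\kappa]$, and $Q_k^{1/k}\to q$.

(b) As $p\downarrow0$, $\log w(p)/\log p\to a$ and $\log\bar w(p)/\log p\to b$, with $0<a,b<\infty$.

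(c) Either $L(w)\le1$, or $L(w)<\infty$ and $\sup_kq_k<1/2$. □

We call $a$ and $b$ the *tail exponents*. Elevation changes neither these exponents nor the sensitivity.

THEOREM 3.2. Under Assumption 3.1 there are numbers $0<\delta_-\le\delta_+<\infty$ such that $w^{(\delta)}$ tends to 0 for $\delta<\delta_-$, tends to 1 for $\delta>\delta_+$, and survives otherwise. Further:

(a) If $q^a+q^b\le1$, then $\delta_-=\delta_+$. If $q^a+q^b<1$, then no elevation tends to an interior constant.

(b) If $\delta_-<\delta_+$, then each surviving $w^{(\delta)}$ tends to a constant $c(\delta)$. The map $c$ is a continuous increasing bijection from $[\delta_-,\delta_+]$ onto $[1-q^a,q^b]$, and $\operatorname{od}(c(\delta))/\delta$ is nondecreasing. □

The interval in (b) has a simple explanation. If $w_k$ is close to $c$ in the interior, then $w_{k+1}(p)\approx w_k(q_kp)/(1-c)$ for very small $p$. On average, each updating multiplies the lower tail by $q^a/(1-c)$. If this factor is below one, the region of small weights spreads into the interior. We therefore need $1-c\le q^a$, and the upper tail similarly requires $c\le q^b$.

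This reasoning only restricts constant limits. The theorem also excludes nonconstant limits and oscillation, for all elevations but at most one. Its proof shows that two distinct surviving elevations are driven apart unless both become constant.

The next theorem shows that the threshold is exact for each individual function.

THEOREM 3.3. Let Assumption 3.1 hold. Suppose also that all $q_k\le1/2$, or that all $q_k$ are equal and $a,b<1$. The following are equivalent.

(i) More than one elevation of $w$ survives.

(ii) $q^a+q^b>1$. □

For the remaining sequences of observations, an example shows that no better threshold in terms of $q,a,b$ exists.

PROPOSITION 3.4. Let $(q_k)$ satisfy Assumption 3.1(a), and let $a,b\in(0,1]$ satisfy $q^a+q^b>1$. Then some $w$ with $L(w)\le1$ and tail exponents $a,b$ has $\delta_-<\delta_+$. □

If the tests are independent and identically distributed, with finitely many possible results and entropy $H>0$ bits, then Assumption 3.1(a) holds almost surely with $q=2^{-H}$. For $a=b=\gamma$, the condition $q^a+q^b\le1$ becomes

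$$H\ge1/\gamma. \tag{3.2}$$

Throws of a die count fully towards this threshold, although they say nothing about the patient.

## 4 SYMMETRY AND FLEXIBILITY

Wakker mentioned symmetric measures as an example. If the observations are not known in advance, symmetry is also necessary for a guarantee. No assumption on tail exponents is needed here.

THEOREM 4.1. Let $w$ be a weighting function of finite sensitivity, for instance an inverse-S function. The following are equivalent.

(i) $w$ survives for every sequence $(q_k)$ in $(0,1)$.

(ii) $w$ is symmetric. □

Interior limits were proposed because they would leave room for later information. Under (2.1) they leave very little.

PROPOSITION 4.2. Let Assumption 3.1 hold, and let $w$ tend to $c$ with $1-q^a<c<q^b$. Then there is a $\rho\in(0,1)$ such that

$$\sup\{|w_k(p)-c|:\rho^k\le p\le1-\rho^k\}\to0.$$ □

An event then has weight close to $c$ whatever the tests have shown, unless its posterior probability is exponentially close to 0 or 1. Lasting flexibility is nevertheless possible. It occurs on the other side of the threshold, at the one elevation that survives.

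PROPOSITION 4.3. Let $w$ be symmetric and of finite sensitivity, with $w(p)/p^\gamma$ bounded away from 0 and $\infty$ for some $\gamma\in(0,1)$. Suppose that $\inf q_k>0$ and $\sup q_k<2^{-1/\gamma}$. Then there is a constant $C$ such that

$$p^\gamma/C\le w_k(p)\le Cp^\gamma\qquad\text{for all $k$ and $p$.}$$ □

These measures remain nonadditive, and the evidence needed to make a weight small does not grow with time. Any change of elevation, however slight, makes them degenerate under the conditions of Theorem 3.2.

## 5 EMPIRICAL WEIGHTING FUNCTIONS

Two parametric families are commonly fitted to data:

$$w(p)=\frac{\delta p^\gamma}{\delta p^\gamma+(1-p)^\gamma} \tag{5.1}$$

(Goldstein & Einhorn 1987), and

$$w(p)=\frac{p^\gamma}{(p^\gamma+(1-p)^\gamma)^{1/\gamma}} \tag{5.2}$$

(Tversky & Kahneman 1992). We take $0<\gamma<1$, and in (5.2) only those $\gamma$ for which $w$ is strictly increasing.

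COROLLARY 5.1. Let $(q_k)$ satisfy Assumption 3.1(a).

(a) The function (5.1) tends to 0 if $\delta<1$ and $(1+\delta)q^\gamma<1$.

(b) The function (5.2) tends to 0 if $2q^\gamma\le1$. □

The table gives the consequences for three estimates for gains.

| Source | Family | Parameters | Sufficient for tending to 0 |
|---|---|---|---|
| Tversky & Kahneman (1992) | (5.2) | $\gamma=0.61$ | $q\le0.32$ |
| Tversky & Fox (1995) | (5.1) | $\gamma=0.69,\ \delta=0.77$ | $q\le0.43$ |
| Abdellaoui (2000) | (5.1) | $\gamma=0.60,\ \delta=0.65$ | $q\le0.43$ |

All three degenerate on throws of a fair die. The last two already do so on tests with three equally likely results. For such tests and Abdellaoui's parameters, the weight of an unrelated fifty-fifty event falls from 0.39 to 0.35 to 0.29 in the first two updatings.

This degeneracy is caused by iteration. If the initial measure is stored and (2.1) is applied once to the total evidence, then (5.1) converges to the member of the same family with parameters $\gamma$ and $\delta^2$. Note also that Prelec's (1998) inverse-S function has $a=0$. It is covered by Theorem 4.1 but not by Section 3.

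## APPENDIX: PROOFS

Write $\ell_k=\log\operatorname{od}(w_k)$. For a given step $k$ and $p\in(0,1)$, put

$$p^-=q_kp,\qquad p^+=1-q_k+q_kp,\qquad x=w_k(p^-),\qquad y=w_k(p^+).$$

Then $x<y$, and

$$\operatorname{od}(w_{k+1}(p))=\frac{x}{1-y},\qquad x\le w_{k+1}(p)\le y,\qquad \operatorname{od}(p^+)=\frac{1-q_k+\operatorname{od}(p)}{q_k}. \tag{A.1}$$

Updating preserves the pointwise order of weighting functions and commutes with duality. Duality preserves sensitivity and interchanges $a$ and $b$. For fixed $k$ and $p$, the updated value $w^{(\delta)}_k(p)$ is continuous in $\delta$.

### A.1 Basic estimates

LEMMA A.1. Under Assumption 3.1(c), all $L(w_k)$ are bounded by a number $L$ that depends only on $L(w)$ and $\sup q_k$.

PROOF. The inequality $L(w_k)\le L$ means that $\ell_k$ is locally Lipschitz and $\ell_k'(p)\le L/(p(1-p))$ almost everywhere. Local Lipschitz continuity passes to $\ell_{k+1}$, and almost everywhere

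$$\ell_{k+1}'(p)=q_k(1-x)\ell_k'(p^-)+q_ky\,\ell_k'(p^+). \tag{A.2}$$

Suppose that $L(w_k)\le1$. Put $\lambda=\operatorname{od}(y)/\operatorname{od}(p^+)$ and $D^\pm=1+(\lambda-1)p^\pm>0$. Then $\operatorname{od}(x)\ge\lambda\operatorname{od}(p^-)$, so

$$\begin{aligned}p(1-p)\ell_{k+1}'(p)&\le(1-p)\frac{1-x}{1-p^-}+p\frac{y}{p^+}\le\frac{1-p}{D^-}+\frac{\lambda p}{D^+}\\&=1-\frac{(\lambda-1)^2q_k(1-q_k)p(1-p)}{D^-D^+}\le1.\end{aligned}$$

Hence $L(w_{k+1})\le1$.

Now suppose that $\hat q=\sup q_k<1/2$. Put $L_0=L(w)$ and $K=2L_0/(1-2\hat q)$. If $\ell_k'(p)\le L_0/p+L_0/(1-p)+K$, then (A.2) gives the same bound for $\ell_{k+1}'$, with $K$ replaced by $2\hat q(K+2L_0)\le K$. Hence $L(w_k)\le L_0+K/4$ for all $k$. □

Define

$$v_k=1-w_k(1-q_k),\qquad V_k=\prod_{j<k}v_j,\qquad R_0=0,\qquad R_{k+1}=1+v_kR_k.$$

The corresponding quantities for $\bar w$ are $u_k=w_k(q_k)$, $U_k=\prod_{j<k}u_j$, and $\bar R_k$.

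LEMMA A.2. Let all $q_k\in[\kappa,1-\kappa]$ and all $L(w_k)\le L$. With $C_1=\exp(L/\kappa^2)$,

$$w_k(p)\le C_1\,w(Q_kp)/V_k\qquad(0<p\le1/2), \tag{A.3}$$

$$1/w_k(p)\le R_k+V_k/w(Q_kp)\qquad(0<p<1). \tag{A.4}$$

PROOF. For $p\le1/2$, (A.1) gives

$$\frac{v_k}{1-y}=\frac{1+\operatorname{od}(y)}{1+\operatorname{od}(w_k(1-q_k))}\le\left(\frac{\operatorname{od}(p^+)}{\operatorname{od}(1-q_k)}\right)^L\le e^{2Lp/\kappa}.$$

Therefore $w_{k+1}(p)\le x/(1-y)\le e^{2Lp/\kappa}w_k(q_kp)/v_k$. When this is iterated, the successive arguments sum to at most $1/(2\kappa)$, which gives (A.3).

Since $1-y\le v_k$, we also have $1/w_{k+1}(p)\le1+v_k/w_k(q_kp)$. This gives (A.4) by induction. □

From here to the end of the proof of Theorem 3.3, Assumption 3.1 holds and $L$ is as in Lemma A.1.

LEMMA A.3. There is an $\eta>0$, depending only on $\kappa,L,q,a$, such that $w$ tends to 0 if $w_k(1/2)<\eta$ for some $k$.

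PROOF. Put $M=(2/\kappa)^L$. At every step, $\operatorname{od}(p^-)^L\le M$ and $\operatorname{od}(p^+)^L\le M(1+\operatorname{od}(p)^L)$. Suppose that

$$\operatorname{od}(w_j(p))\le d\,(1+K\operatorname{od}(p)^L)\qquad\text{for all }p.$$

With $d'=d(1+KM)$, step $j$ has $x\le d'/(1+d')$ and $1/(1-y)\le1+d'+dKM\operatorname{od}(p)^L$. By (A.1), $w_{j+1}$ satisfies the displayed bound with constants $d'$ and $K'=dKM$.

At time $k$ the bound holds with $K=1$ and $d=d_0=\operatorname{od}(w_k(1/2))$. If $d_0e^{2M}\le1/(2M)$, induction shows that $K$ at least halves at each step and that $d$ never exceeds $d_0e^{2M}$. Hence

$$\operatorname{od}(w_j(1-q_j))\le d_0e^{2M}(1+M)\qquad(j\ge k).$$

For small enough $d_0$, all these $j$ therefore have $v_j\ge(1+q^a)/2>q^a$. Since $w(Q_j)=q^{aj+o(j)}$, (A.3) gives $w_j(1/2)\to0$. Bounded sensitivity extends this to every $p\in(0,1)$. □

By Lemma A.3 and its dual, a surviving $w$ has $w_k(1/2)$ bounded away from 0 and 1. Bounded sensitivity gives the same for $w_k(p)$, uniformly on compact subsets of $(0,1)$. In particular, $R_k$ and $\bar R_k$ are bounded. By (A.3) and its dual, a surviving $w$ also satisfies

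$$V_k\le q^{ak+o(k)},\qquad U_k\le q^{bk+o(k)}. \tag{A.5}$$

If $w$ tends to $c\in(0,1)$, then monotonicity makes the convergence uniform on compact sets. So $v_k\to1-c$ and $u_k\to c$, and consequently

$$R_k\to1/c,\qquad V_k^{1/k}\to1-c,\qquad 1-q^a\le c\le q^b. \tag{A.6}$$

### A.2 Two surviving functions

LEMMA A.4. Let $w$ and $\tilde w$ both satisfy Assumption 3.1 and survive. Put $G_k=\tilde\ell_k-\ell_k$ and $m_k=\inf_pG_k(p)$. If $m_{k_0}>0$ for some $k_0$, then $w$ and $\tilde w$ tend to interior constants $c$ and $\tilde c$, with $\operatorname{od}(\tilde c)\ge e^{m_{k_0}}\operatorname{od}(c)$.

PROOF. We first find a $\beta\in(0,1)$ such that, at every step $j\ge k_0$ and for every $m$ with $m_{k_0}\le m\le m_j$,

$$G_{j+1}(p)-m\ge\beta\big[(y-x)+(G_j(p^-)-m)+(G_j(p^+)-m)\big]. \tag{A.7}$$

Let $\sigma(s)=e^s/(1+e^s)$ and $\Phi(s,t)=\log\sigma(s)-\log(1-\sigma(t))$. Then $\ell_{j+1}(p)=\Phi(\ell_j(p^-),\ell_j(p^+))$. Raising both arguments by $m$ raises $\Phi$ by

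$$m+\log\frac{1+(e^m-1)y}{1+(e^m-1)x}\ge m+(1-e^{-m})(y-x).$$

Now raise the arguments further, to $\tilde\ell_j(p^-)$ and $\tilde\ell_j(p^+)$. Along the way, the partial derivatives $1-\sigma(s)$ and $\sigma(t)$ are at least $1-\tilde w_j(1-\kappa)$ and $w_j(\kappa)$, respectively. Survival bounds both away from zero. This proves (A.7).

It follows that $m_k$ is nondecreasing from $k_0$ on. It is bounded, because $m_k\le G_k(1/2)$.

Fix $k\ge k_0$ and put $\rho_r=Q_{k+r}/Q_k$. We claim that, for all $r\ge0$ and all $p$,

$$G_{k+r}(p)-m_k\ge\beta^r\,|w_{k+r}(p)-w_k(z)|\qquad\text{for }z\in\{\rho_rp,\ 1-\rho_r+\rho_rp\}.$$

This is clear for $r=0$. For the induction step, use (A.7) with $j=k+r$ and $m=m_k$. Apply the induction hypothesis at $p^-$ for the first value of $z$, and at $p^+$ for the second. Since $y-x\ge|w_{j+1}(p)-w_j(p^\pm)|$ by (A.1), the triangle inequality completes the step.

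Given $\varepsilon\in(0,1/2)$, choose $r$ with $(1-\kappa)^r\le\varepsilon$. Add the two inequalities of the claim and take the infimum over $p$. This gives

$$w_k(1-\varepsilon)-w_k(\varepsilon)\le2\beta^{-r}(m_{k+r}-m_k).$$

The right side is summable over $k$. By (A.1),

$$|w_{k+1}(1/2)-w_k(1/2)|\le w_k(1-\kappa/2)-w_k(\kappa/2).$$

So $w_k(1/2)$ converges, and every $w_k(p)$ has the same limit. Applying this to the duals shows that $\tilde w$ also tends to a constant. The final inequality follows from $G_k(1/2)\ge m_{k_0}$. □

### A.3 Robust survival

Put $\varepsilon_j=V_j/w(\kappa Q_j)$. Inequality (A.4) at $p=1-q_j$ gives

$$\frac1{1-v_j}\le R_j+\varepsilon_j,\qquad\text{and hence}\qquad R_{j+1}-R_j=1-(1-v_j)R_j\le\varepsilon_j. \tag{A.8}$$

LEMMA A.5. For $c'\in(0,1)$, consider the condition

$$R_k+V_k\sum_{j\ge k}\frac{(1-c')^{j-k}}{w(\kappa Q_j)}<\frac1{c'}. \tag{A.9}$$

(a) If (A.9) holds for some $k$, then $w_n^{(\delta)}(1-\kappa)\ge c'$ for all $n\ge k$ and all $\delta$ in a neighborhood of 1.

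(b) Let $1-q^a<c'<c$ and $0<\theta<q^a$. If infinitely many $k$ satisfy both $R_k\le1/c$ and $V_k\le\theta^k$, then (A.9) holds for some $k$.

PROOF. (a) Suppose that $v_j\le1-c'$ for $k\le j<n$. Then (A.8) and (A.9) give

$$\frac1{1-v_n}\le R_k+\sum_{j=k}^n\varepsilon_j<\frac1{c'}.$$

By induction, $w_n(1-\kappa)\ge1-v_n\ge c'$ for all $n\ge k$. Condition (A.9) persists for $\delta$ near 1, because $R_k$ and $V_k$ are continuous in $\delta$ and $w^{(\delta)}\ge\min(1,\delta)w$.

(b) Choose $\theta'$ with $\max(\theta,1-c')<\theta'<q^a$. For large $j$ we have $w(\kappa Q_j)\ge(\theta')^j$. Along the given $k$, the second term of (A.9) is therefore $O((\theta/\theta')^k)$, which tends to zero. □

### A.4 Proofs for Section 3

PROOF OF THEOREM 3.2. Consider the set of $\delta$ for which $w^{(\delta)}$ tends to 0. By Lemma A.3 it is open and contains all small $\delta$. By preservation of order it is an initial interval of $(0,\infty)$. The dual statement holds for the limit 1. These two intervals are disjoint, so their complement is a nonempty compact interval $[\delta_-,\delta_+]$.

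Suppose that $\delta_-<\delta_+$. Lemma A.4 applies to every pair of distinct surviving elevations. Thus each tends to a constant $c(\delta)$, and $\operatorname{od}(c(\delta))/\delta$ is nondecreasing. In particular, $c$ is strictly increasing. Its values lie in $[1-q^a,q^b]$ by (A.6), so $q^a+q^b>1$. This proves the first claim of (a). The second follows directly from (A.6).

To finish (b), suppose that $c(\delta)>1-q^a$. By (A.6), Lemma A.5 applies to $w^{(\delta)}$ for every $c'\in(1-q^a,c(\delta))$. Hence $\delta\ne\delta_-$, and $c$ is lower semicontinuous at $\delta$. So $c(\delta_-)=1-q^a$, and lower semicontinuity is trivial there. Dually, $c(\delta_+)=q^b$ and $c$ is upper semicontinuous. □

PROOF OF THEOREM 3.3. Theorem 3.2 gives (i) ⇒ (ii). Assume (ii), and change the elevation so that $w$ survives. It suffices to verify the hypothesis of Lemma A.5(b) for $w$ or for $\bar w$. In the first case, slightly lower elevations do not tend to 0, and by preservation of order they do not tend to 1 either. The second case is dual.

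*Step 1.* There are $v_*\in(0,q^a)$ and $u_*\in(0,q^b)$ such that every $k$ satisfies

$$(v_k\le v_*\ \text{ or }\ u_k\le u_*)\qquad\text{and}\qquad(V_k\le v_*^k\ \text{ or }\ U_k\le u_*^k). \tag{A.10}$$

If all $q_k\le1/2$, then $u_k+v_k\le1$. The inequality of arithmetic and geometric means gives $U_k^{1/k}+V_k^{1/k}\le1$. By (ii) we can choose $u_*$ and $v_*$ with $u_*+v_*=1$.

Otherwise all $q_k=q>1/2$ and $a,b<1$. Then $L(w_k)\le1$ by the proof of Lemma A.1, so

$$\operatorname{od}(\sqrt{u_kv_k})^2\le\operatorname{od}(u_k)\operatorname{od}(v_k)=\frac{\operatorname{od}(w_k(q))}{\operatorname{od}(w_k(1-q))}\le\operatorname{od}(q)^2.$$

Thus $u_kv_k\le q^2$, and we take $u_*=v_*=q$.

*Step 2.* By duality, assume that $V_k\le v_*^k$ for infinitely many $k$. We consider only these $k$. Choose $\tau>0$ with $\theta=v_*^{1/(1+\tau)}<q^a$. In the window $k\le j\le(1+\tau)k$ we have $V_j\le V_k\le\theta^j$. The sum of the $\varepsilon_j$ over the window therefore tends to zero.

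Fix $c\in(1-q^a,1-v_*)$. If infinitely many windows contain a $j$ with $R_j\le1/c$, then Lemma A.5(b) applies to $w$, and we are done.

*Step 3.* Otherwise $R_j>1/c$ throughout every late window. Each $j$ in such a window with $v_j\le v_*$ gives

$$R_j-R_{j+1}>(1-v_*)/c-1>0.$$

The sequence $R_j$ is bounded, and by (A.8) its total increase over the window tends to zero. The number of such $j$ is therefore bounded independently of $k$.

By (A.10), there is a fixed $\tau'>0$ such that each late window contains a run $i\le j<n$, with $n-i\ge\tau'k$, on which $u_j\le u_*$. Using (A.5), we obtain

$$\bar R_n\le\frac1{1-u_*}+u_*^{\,n-i}\bar R_i=\frac1{1-u_*}+o(1),\qquad U_n\le q^{bn+o(k)}\left(\frac{u_*}{q^b}\right)^{\tau'k}.$$

Since $1-u_*>1-q^b$ and $n\le(1+\tau)k+1$, Lemma A.5(b) applies to $\bar w$. □

PROOF OF PROPOSITION 3.4. Fix $c\in(1-q^a,q^b)$. For $N\ge1$, let $h_N$ be continuous, with $h_N(0)=0$ and slopes $a$, $1/N$, $b$ on $(-\infty,-N)$, $(-N,N)$, $(N,\infty)$. Define $w$ by

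$$\log\operatorname{od}(w(p))=\log\operatorname{od}(c)+h_N(\log\operatorname{od}(p)).$$

This function has the required sensitivity and exponents. As $N\to\infty$, it converges pointwise to $c$ on $(0,1)$, and so does each $w_k$. Moreover, $w(p)/p^a$ has a positive lower bound independent of $N$.

Fix $c'\in(1-q^a,c)$. By dominated convergence, the left side of (A.9) tends to

$$\frac{1-(1-c)^k}{c}+\frac{(1-c)^k}{cc'},$$

which is below $1/c'$ for large $k$. So for large $N$, Lemma A.5(a) applies to $w$, and likewise to $\bar w$. All elevations near 1 then survive. □

### A.5 Proofs for Sections 4 and 5

PROOF OF THEOREM 4.1. If $w$ is symmetric, then so is each $w_k$, and $w_k(1/2)=1/2$.

Suppose that $w$ is not symmetric, and put $r_k=w_k/\bar w_k$. By (3.1) and its dual,

$$r_{k+1}(p)/r_k(q_kp)\to r_k(q_k)\qquad(p\downarrow0).$$

Thus $\Lambda_k=\limsup_{p\downarrow0}r_k(p)$ satisfies $\Lambda_{k+1}=r_k(q_k)\Lambda_k$, and the same relation holds for the lower limits.

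If $r_0(p)\to1$, choose $q_0<1/2$ with $r_0(q_0)\ne1$. This is possible because $w-\bar w$ is continuous, not identically zero, and invariant under $p\mapsto1-p$. In all cases, then, $r_k$ fails to tend to 1 for $k=0$ or $k=1$. By duality, assume that $\Lambda_k>1$ at that time.

From then on choose $q_k\le1/4$ with $r_k(q_k)\ge\Lambda_k^{1/2}$, or with $r_k(q_k)\ge k+1$ if $\Lambda_k=\infty$. In the finite case $\Lambda_{k+1}\ge\Lambda_k^{3/2}$. In both cases $r_k(q_k)\to\infty$.

Lemma A.1 bounds the sensitivities by some $L$. Since $\operatorname{od}(q_k/2)\ge\operatorname{od}(q_k)/3$,

$$\operatorname{od}(w_{k+1}(1/2))=r_k(q_k/2)\ge r_k(q_k)\frac{w_k(q_k/2)}{w_k(q_k)}\ge3^{-L}r_k(q_k)\to\infty.$$

By bounded sensitivity, $w$ tends to 1. □

PROOF OF PROPOSITION 4.2. Choose $\rho<1$ with $1-c<(\rho q)^a$ and $c<(\rho q)^b$. By (A.4) and (A.6), $\liminf w_k(\rho^k)\ge c$. Dually, $\limsup w_k(1-\rho^k)\le c$. Monotonicity gives the result. □

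PROOF OF PROPOSITION 4.3. Let $p^\gamma/C_0\le w(p)\le C_0p^\gamma$ and $\hat q=\sup q_k$. Since $\hat q<1/2$, Lemmas A.1 and A.2 apply. By symmetry $v_k=w_k(q_k)\le1/2$, so $R_k\le2$.

Put $z_k=Q_k^\gamma/V_k$. Inequality (A.4) at $p=q_k$ gives $1/v_k\le2+C_0/(q_k^\gamma z_k)$. Therefore

$$z_{k+1}=z_kq_k^\gamma/v_k\le2\hat q^\gamma z_k+C_0.$$

As $2\hat q^\gamma<1$, the $z_k$ are bounded above. They are bounded away from zero by (A.3) at $p=1/2$. Now (A.3) and (A.4) give the claim for $p\le1/2$. For larger $p$ it follows from $1/2\le w_k(p)\le1$. □

PROOF OF COROLLARY 5.1. Let $g$ be (5.1) with $\delta=1$. It is symmetric, with $L(g)=a=b=\gamma$, and (5.1) is $g^{(\delta)}$. The functions in (a) and (b) lie below $g$, so they cannot tend to 1. It remains to exclude survival.

(a) If $g^{(\delta)}$ survives for some $\delta<1$, then Theorem 3.2(b) applies with $c(1)=1/2$. It gives $1-q^\gamma\le c(\delta)\le\delta/(1+\delta)$. Hence $(1+\delta)q^\gamma\ge1$.

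(b) The function (5.2) has both tail exponents equal to $\gamma$. It has $L(w)\le1$, because

$$p(1-p)\,w'/w=\gamma(1-p)+p-g\le1-g\le1-w.$$

The ratio $(1-w)/(1-g)$ exceeds 1 on $(0,1)$ and tends to $1/\gamma$ at 1. Its infimum on $[1-q_0,1)$ therefore exceeds 1. By (A.1) and $w\le g$, so does the infimum of $\operatorname{od}(g_1)/\operatorname{od}(w_1)$ on $(0,1)$.

If $w$ survived, Lemma A.4 and (A.6) would give two distinct points of $[1-q^\gamma,q^\gamma]$. This is impossible when $2q^\gamma\le1$. □
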